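# The Smoothed Complexity of Proximal Point Methods for Monotone Variational Inequality Problems: Sharp Dependence on the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Proximal decomposition methods must keep the proximal parameter below a constant $c$, and thereby lose the superlinear convergence of the proximal point algorithm. We determine how much random noise in the data compensates for this loss. The right-hand side of a maximal monotone inclusion in $\mathbb R^n$ is drawn uniformly from a cube of half-side $\sigma$. We assume only that, throughout the doubled cube, the solution sets are nonempty and lie in a ball of radius $R$. Let $L_\varepsilon=\log(R/\varepsilon)$ and $L_\sigma=\log(R/(c\sigma))$, with $2\le L_\sigma\le L_\varepsilon$. We show that an expected number $2L_\varepsilon+\mathrm{poly}(n)L_\sigma$ of exact proximal subproblems suffices to locate the solution of the perturbed problem within distance $\varepsilon$. For fixed $n$ and $L_\varepsilon/L_\sigma\to\infty$, the optimal expected number is $(2+o(1))L_\varepsilon/\log(L_\varepsilon/L_\sigma)$. For fixed $n$, it is $o(L_\varepsilon)$ if and only if $L_\sigma=o(L_\varepsilon)$. Only subproblems are counted, and the degree of the polynomial is large. For traffic assignment with bounded flows, the upper bounds count parallel rounds of single commodity problems.

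**Key Words:** Variational inequality problem, proximal point algorithm, smoothed analysis, oracle complexity, traffic assignment.

## 1. Introduction

Let $F$ be a continuous monotone mapping of a Euclidean space into itself, and put $X=\{x\in S\mid g(x)\le0,\ Ax=b\}$, where $S$ is a nonempty closed convex set and $g$ has differentiable convex components. We are concerned with the problem

$$\text{[VI]}\qquad\text{Find }x^*\in X\text{ with }\langle F(x^*),x-x^*\rangle\ge0\ \text{ for every }x\in X .$$

Collect the variables and the multipliers in $w=(x,\lambda,\pi)\in\mathbb R^n$. The Karush-Kuhn-Tucker conditions then read $0\in T(w)$, where

$$T(w)=\bigl(F(x)+\nabla g(x)\lambda+A^T\pi+N_S(x),\ -g(x)+N_+(\lambda),\ b-Ax\bigr).$$

Here $N_S$ and $N_+$ are the normal cones to $S$ and to the nonnegative orthant. The mapping $T$ is maximal monotone, and by a *subproblem* we mean an evaluation of its resolvent $(I+cT)^{-1}$.

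If $T^{-1}$ is Lipschitz continuous at the origin and $c$ tends to infinity, the proximal point algorithm converges superlinearly [16]. Decomposition requires the opposite choice. Iwaoka, Fukushima and Ibaraki [11] solve each subproblem by sweeps that treat the blocks of a separable problem independently, and their proof that the sweeps converge needs an upper bound on $c$. For traffic assignment with $Q$ commodities the bound is $1/\sqrt{Q+1}$. We ask how fast a method can be if $c$ is bounded and $T$ has no smoothness.

We answer this question in the framework of smoothed analysis [18]. Let $T$ be any maximal monotone mapping on $\mathbb R^n$, let $p^*$ be uniformly distributed on the cube $D_0=p^0+(-\sigma,\sigma)^n$, and consider

$$\text{[PVI]}\qquad\text{Find }w^*\text{ with }p^*\in T(w^*).$$

For problem VI, this amounts to adding small constants to $F$ and to the constraints. Our only assumption is the following, where $2D_0$ is the closed concentric cube of twice the size.

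**(A)** For every $p\in2D_0$, the set $T^{-1}(p)$ is nonempty and lies in the ball $\|w\|\le R$.

A *method* knows $p^0,p^*,\sigma,R,c$ and an accuracy $\varepsilon$, and may use random numbers. It learns about $T$ only by solving subproblems exactly, with parameters at most $c$. With probability one it must return a point within distance $\varepsilon$ of a solution of PVI. Let $\mathcal C_n$ be the infimum over methods of the supremum, over all $T$ satisfying (A), of the expected number of subproblems. Put

$$L_\varepsilon=\log\frac R\varepsilon,\qquad L_\sigma=\log\frac R{c\sigma},\qquad K=1+\log\frac{L_\varepsilon}{L_\sigma},$$

and suppose throughout that $2\le L_\sigma\le L_\varepsilon$. We prove that, with an absolute constant $C$,

$$\mathcal C_n\le 2L_\varepsilon+(2n)^CL_\sigma \tag{1.1}$$

and

$$\frac{2L_\varepsilon}{K+3\log K+C}-C\ \le\ \mathcal C_n\ \le\ \frac{2L_\varepsilon}{K-C\log(2nK)}, \tag{1.2}$$

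where the last bound holds whenever its denominator is positive.

By (1.1), the dimension multiplies only the number of digits above the noise level. Each further digit costs a bounded number of subproblems, and the overhead remains polynomial even when the noise is exponentially small. For fixed $n$ and $L_\varepsilon\to\infty$, the two estimates show that $\mathcal C_n$ has order $L_\varepsilon/K$ at every noise level. Thus, with $R$ and $c$ fixed, $o(\log(1/\varepsilon))$ subproblems suffice exactly when $\sigma=\varepsilon^{o(1)}$.

Without noise, cutting plane methods find a point with residual $\varepsilon$ in $O(n\log(R/\varepsilon))$ evaluations [9]. Faster rates have been obtained under differentiability assumptions. Themelis and Patrinos [19] accelerate fixed point iterations by Broyden steps under such an assumption at the limit. Jiang and Mokhtari [12] obtain an error $(\mathrm{const}/k)^{k/2}$ after $k$ steps for strongly monotone equations with a Lipschitz Jacobian. The closest in form to (1.2) is the local bound of Rodomanov and Nesterov [17] for the BFGS method on smooth strongly convex functions, whose constant is the dimension times the logarithm of the condition number. In (1.2), $L_\sigma$ takes the place of that logarithm, and neither smoothness nor strong monotonicity is needed. Average-case results for scalar equations [15] take the whole function to be random, whereas here only one vector is random. Smoothed bounds for particular algorithms of smooth optimization appear in [4].

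The proof rests on the fact that a monotone mapping is nearly affine at most scales around a random point. For Lipschitz mappings and Euclidean balls, this is the subject of quantitative differentiation [5, 10]. Estimates on balls involve the condition number polynomially, which is too much for (1.1). We therefore reveal $p^*$ gradually, through cells whose shapes adapt to the problem, in the spirit of stochastic localization [6]. Every failure of affinity is charged to the logarithm of a determinant, a type of potential familiar from quasi-Newton theory [2].

Section 2 describes the algorithm, and Section 3 proves the upper bounds. The lower bound is proved in Section 4. Section 5 treats separable problems and traffic assignment, and Section 6 contains closing remarks.

## 2. Algorithm

Replacing $T$ and $\sigma$ by $cT$ and $c\sigma$, we take $c=1$. Define

$$G=I-(I+T)^{-1},\qquad \Phi=G^{-1}=I+T^{-1}.$$

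One evaluation of $G$ is one subproblem, and it suffices to approximate $\Phi(p^*)$. We use only the following properties.

**(B)** The mapping $G$ is defined on $\mathbb R^n$ and $\Phi-I$ is monotone, so that $G$ is nonexpansive. For $p\in2D_0$, the set $\Phi(p)$ is nonempty and lies in a known cube $Y_0$ of side $6R$.

When $\Phi(p)$ is used as a vector, it denotes a fixed measurable selection. Choices in the algorithm are also made measurably.

A *cell* is a set $D=\bar p+V(-1,1)^n$ with $V$ nonsingular, and $2D=\bar p+V[-2,2]^n$. Note that $D'\subset D$ implies $2D'\subset2D$. At any moment, a pair $(p,y)\in2D\times Y_0$ is called *admissible* if

$$\langle G(z)-p,\ z-y\rangle\ge0$$

for every $z$ at which $G$ has been evaluated. Let $Y$ be the convex hull of the second components of the admissible pairs for the current cell. This compact set decreases with time and contains $\Phi(2D)$. Since $G$ is nonexpansive,

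$$\operatorname{vol}Y\ge\operatorname{vol}(2D)\ge|\det V|. \tag{2.1}$$

At the start of each iteration we put $\omega=\operatorname{diam}(V^TY)$ and pass to the *normalized coordinates* $V^{-1}(p-\bar p)$ and $V^Ty/\omega$. This divides all products $\langle p-p',y-y'\rangle$ by $\omega$, so it preserves monotonicity and admissibility. In these coordinates $D=(-1,1)^n$ and $\operatorname{diam}Y\le1$. We keep the letters $G$ and $\Phi$ for the transformed mappings.

The following procedure evaluates $\Phi$ approximately. It is the center of gravity method with the accuracy certificates of Nemirovski, Onn and Rothblum [14].

**Procedure EV$(p,\eta)$.**

Input: a point $p\in2D$ and a tolerance $\eta>0$, in normalized coordinates.

Output: an approximation $\hat y$ of $\Phi(p)$.

Step 1: $Y^{(0)}:=Y$; $i:=1$.

Step 2: Let $y_i$ be the centroid of $Y^{(i-1)}$, and put $\phi_i(y):=\langle G(y_i)-p,\,y_i-y\rangle$.

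Step 3: If $\max_{y\in Y^{(0)}}\min_{j\le i}\phi_j(y)>\eta$, put $Y^{(i)}:=\{y\in Y^{(i-1)}\mid\phi_i(y)\ge0\}$, increase $i$ by one, and go to Step 2.

Step 4: By the minimax theorem, choose convex weights $\alpha_j$ with $\sum_j\alpha_j\phi_j\le\eta$ on $Y^{(0)}$. Return $\hat y:=\sum_j\alpha_jy_j$.

The main algorithm has one parameter $\ell\ge1$. With a sufficiently large absolute constant $C_0$, put

$$\delta=e^{-\ell},\quad m=\lceil C_0n\ell\rceil,\quad J=m^4,\quad\theta=\delta^J,\quad\gamma=m^{-9},\quad\zeta=\delta m^{-25}.$$

Put also $r_j=\gamma\delta^j$ and $\varrho=24n\theta$, and let $\mathcal E=\{\pm e_1,\dots,\pm e_n\}$ be the signed coordinate vectors.

**Algorithm LPPA** (localizing proximal point algorithm).

Step 1: $D:=D_0$; $V:=\sigma I$.

Step 2: If $\operatorname{diam}Y\le\varepsilon$ in the original coordinates, return a point of $Y$. Otherwise pass to normalized coordinates.

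Step 3: Draw $u$ uniformly from $D$. Put $\hat y_0:=\mathrm{EV}(u,\zeta^2\gamma^2)$ and $\hat y_i:=\mathrm{EV}(u+\gamma e_i,\zeta^2\gamma^2)$ for $i=1,\dots,n$. Let $B$ have the columns $(\hat y_i-\hat y_0)/\gamma$, and put $\beta:=\max\{\|B\|,m^{-2}\}$. If some unit vector $\bar e$ satisfies $\|B\bar e\|<\beta m^{-2}$, put $U:=I+\bar e\bar e^T$. Otherwise put $U:=I$.

Step 4: Among the cells $2^{-l}\theta U(2z+(0,2)^n)$, with $z\in\mathbb Z^n$ and $l=0,1,\dots$, let $D'$ be the largest that contains $p^*$ and lies in $D$. Put $\theta':=2^{-l}\theta$, and draw $v$ uniformly from $D'$.

Step 5: If $U\ne I$, execute $\mathrm{EV}(v+\varrho e,\theta^3)$ for each $e\in\mathcal E$.

If $U=I$, put $x_0:=\mathrm{EV}(v,\zeta^2\gamma^2)$. For $j=0,\dots,J-1$, draw $\xi_j$ uniformly from $[-r_j,r_j]^n$ and put

$$y_j:=x_j+B\xi_j,\qquad x_{j+1}:=y_j-B(G(y_j)-v).$$

Then, for each $e\in\mathcal E$, draw $\xi_e$ uniformly from $\varrho e+[-r_J,r_J]^n$ and evaluate $G$ at $y_e:=x_J+B\xi_e$.

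Step 6: $D:=D'$; $V:=\theta'VU$; go to Step 2.

Thus an ill-conditioned difference matrix $B$ causes the next cell to be stretched. A well-conditioned one is used for $J$ simplified Newton steps, each of which is meant to gain a factor $\delta$. Since $Y$ always contains $\Phi(p^*)$, the output is correct whenever the algorithm stops.

The vector $p^*$ is used only in Step 4, which selects a member of a partition of $D$ up to a null set. Let $\mathcal F_k$ denote the history before iteration $k$, and let $D_k$ be the cell of that iteration. Then $p^*$ is uniformly distributed on $D_k$ given $\mathcal F_k$. If $l>i$, then $p^*$ is within $4\sqrt n\,\theta2^{-i}$ of the boundary of $D$. Hence

$$\mathbb E[\,l\mid\mathcal F_k]\le8n^{3/2}\theta\le m^{-9}. \tag{2.2}$$

## 3. Convergence

In the proofs, $C$ denotes absolute constants that do not depend on $C_0$. We use without comment that $m/(n\ell)$ is large and that $\theta\le e^{-m^4}$. For the analysis, the iterations are continued beyond the stopping test.

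The first result shows that a long run of procedure EV is paid for by a permanent decrease of $Y$.

**Proposition 1.** *Procedure* EV$(p,\eta)$ *halts. Its output lies in $Y^{(0)}$ and satisfies*

$$\langle p'-p,\ \hat y-y\rangle\le\eta \tag{3.1}$$

*for every pair $(p',y)$ that is admissible afterwards. If $Y^+$ is the set $Y$ after the call, the number of evaluations is at most*

$$1+Cn\log(1+4\sqrt n/\eta)+C\log(\operatorname{vol}Y^{(0)}/\operatorname{vol}Y^+).$$

**Proof.** An admissible pair satisfies

$$\phi_j(y)\ge\langle p'-p,\,y_j-y\rangle\ge-4\sqrt n. \tag{3.2}$$

Averaging the first inequality with the weights $\alpha_j$ gives (3.1).

Suppose the procedure continues after $i$ evaluations. Then some $\bar y\in Y^{(0)}$ has $\phi_j(\bar y)>\eta$ for all $j\le i$. By (3.2), the set $Y^{(i)}$ contains $\bar y+s(Y-\bar y)$, where $s=\eta/(\eta+4\sqrt n)$ and $Y$ is the current set. By Grünbaum's theorem [7], a cut through the centroid of a convex body retains at most the fraction $1-1/e$ of its volume. Therefore

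$$s^n\operatorname{vol}Y\le(1-1/e)^i\operatorname{vol}Y^{(0)}.$$

Together with (2.1) and $Y^+\subset Y$, this proves termination and the bound. □

Since $\Phi$ is monotone, the symmetric part of its distributional derivative is a positive semidefinite matrix measure $\nu$. For a cell $D$, put $\Sigma(D)=\nu(D)/\operatorname{vol}D$, and define

$$\Delta_k=\mathbb E\bigl[\log\det\Sigma(D_k)-\log\det\Sigma(D_{k+2})\bigm|\mathcal F_k\bigr].$$

This quantity is unchanged by passing to normalized coordinates.

**Proposition 2.** *We have $\Delta_k\ge0$ and $\sum_k\mathbb E\Delta_k\le4nL_\sigma$.*

**Proof.** We work in the original coordinates. The candidates for $D_{k+1}$ are disjoint and are selected with probabilities proportional to their volumes. Hence $\mathbb E[\Sigma(D_{k+1})\mid\mathcal F_k]\preceq\Sigma(D_k)$. Also $\Sigma(D_k)\succeq I$, because $\Phi-I$ is monotone. By concavity, $\log\det\Sigma(D_k)$ is a nonnegative supermartingale, so the sum is at most $2\log\det\Sigma(D_0)$. Integration along coordinate lines shows that the diagonal entries of $\Sigma(D_0)$ are at most $3R/\sigma$. Hadamard's inequality completes the proof. □

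Next we show that $\Phi$ is nearly affine on $D_k$, at all the scales used in iteration $k$, when $\Delta_k$ is small. The determinant sees only the symmetric part of the derivative. The skew part is recovered from the identity that underlies Korn's inequality.

**Proposition 3.** *Suppose $\Delta_k\le1$, and use the normalized coordinates of iteration $k$. There is a matrix $M$, determined by $\mathcal F_k$, with positive semidefinite symmetric part and $\|M\|\le\sqrt n$, for which the following holds. If $u$ is uniform on $D$ and $d$ is a fixed vector with $\|d\|_\infty\le3\gamma$, then*

$$\mathbb E\bigl[\|\Phi(u+d)-\Phi(u)-Md\|\,;\ u\in(1-6\gamma)D\bigr]\le m^{13}(\Delta_k^{1/2}+\theta^{1/2})\|d\|+2\theta^{4/3}. \tag{3.3}$$

**Proof.** Write $\Sigma=\Sigma(D)$. Its diagonal entries are at most $1/2$, so $\|\Sigma\|\le n$. Below, $|\cdot|_1$ is the $L^1$ norm on the indicated set, divided by $\operatorname{vol}D$, and $\chi_r$ is the uniform density on $[-r,r]^n$.

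Once the future random numbers are fixed, the possible cells $D''=D_{k+2}$ partition $D$ up to a null set. Their diameters are at most $8\sqrt n\,\theta^2$. Fix these numbers so that the mean decrease of $\log\det\Sigma$ is at most $\Delta_k$. With $H=\Sigma^{-1/2}\Sigma(D'')\Sigma^{-1/2}$, this says

$$\mathbb E[\operatorname{tr}H-n-\log\det H]+\operatorname{tr}(I-\mathbb EH)\le\Delta_k,$$

and both terms on the left are nonnegative. The function $\varphi(s)=s-1-\log s$ satisfies $|s-1|\le C(\varphi^{1/2}+\varphi)$. Applying this to the eigenvalues of $H$ gives

$$\mathbb E\|\Sigma(D'')-\Sigma\|\le Cn\Delta_k^{1/2}.$$

The second term shows that the part of $\nu$ in $D$ outside all the cells has trace at most $n\Delta_k\operatorname{vol}D$.

Put $\tau=\theta^{3/2}$ and $\psi(p)=(\Phi*\chi_\tau)(p)-\Sigma p$. Let $s_{ij}=(\partial_i\psi_j+\partial_j\psi_i)/2$. Then $s_{ij}$ is the convolution of $\chi_\tau$ with the measure $\nu_{ij}-\Sigma_{ij}\,dp$, whose total variation on $D$ is at most $\operatorname{vol}D$. Moving the mass of each cell to one point of that cell changes the convolution by at most $8n\theta^2/\tau$ in the norm $|\cdot|_1$. Consequently,

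$$|s_{ij}|_1\le\eta_0:=Cn(\Delta_k^{1/2}+\theta^{1/2})\qquad\text{on }(1-\gamma)D.$$

For $\tau\le r\le\gamma$, put $\psi^r=\psi*\chi_r$. Each partial derivative of $\chi_r$ has total variation $1/r$. Therefore the identity

$$\partial_j\partial_h\psi_i=\partial_js_{ih}+\partial_hs_{ij}-\partial_is_{jh}$$

gives $|\partial_j\partial_h\psi^r_i|_1\le3\eta_0/r$ on $(1-2\gamma)D$. If $r'\in[\tau,\gamma]$ and $r/2\le r'\le r$, we write

$$\psi^r-\psi^{r'}=(\psi^r-\psi^r*\chi_{r'})-(\psi^{r'}-\psi^{r'}*\chi_r)$$

and obtain $|\partial_j\psi^r_i-\partial_j\psi^{r'}_i|_1\le9n\eta_0$ on $(1-3\gamma)D$. On the same cube, the Poincaré inequality shows that $\partial_j\psi_i^\gamma$ differs from its mean by at most $3n\eta_0/\gamma$ in this norm.

Let $M$ be the mean Jacobian of $\Phi*\chi_\tau*\chi_\gamma$ on $(1-3\gamma)D$. Its symmetric part is positive semidefinite, and its columns have norm at most one because $\operatorname{diam}Y\le1$. Put $\tilde\Phi=\Phi*\chi_\tau*\chi_\tau$. Summing over the dyadic scales between $\tau$ and $\gamma$, we find

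$$|\partial_j\tilde\Phi_i-M_{ij}|_1\le Cn\eta_0\bigl(\gamma^{-1}+\log(1/\tau)\bigr)\le Cnm^9\eta_0\qquad\text{on }(1-3\gamma)D.$$

Summing over $i,j$ and integrating along the segment from $u$ to $u+d$ gives (3.3) for $\tilde\Phi$, without the last term.

It remains to compare $\Phi$ with $\tilde\Phi$. For this we use a volume argument of the kind found in [1]. Let $f$ be a smooth mollification of $\Phi$ on $\frac32D$. The mapping $I+f/n$ is injective, its image has volume at most $(3+1/n)^n$, and all singular values of its Jacobian are at least one. Thus $\|\nabla f\|/n-1\le|\det(I+\nabla f/n)|$, and $\int\|\nabla f\|\le3n3^n$. In the limit,

$$|\Phi(\cdot+z)-\Phi|_1\le3n(3/2)^n\|z\|\qquad\text{on }D,\quad\text{if }\|z\|_\infty\le1/2.$$

Hence $|\Phi-\tilde\Phi|_1\le6n^{3/2}(3/2)^n\tau\le\theta^{4/3}$ on $D$, and (3.3) follows. □

The following elementary lemma converts monotonicity inequalities into norm bounds.

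**Lemma 1.** *Let $t>0$ and $z\in\mathbb R^n$. Suppose that for each $e\in\mathcal E$ there are vectors $a_e,b_e$ with*

$$\|a_e-te\|\le t/(2\sqrt n),\qquad\|b_e\|\le\rho,\qquad\langle a_e,z-b_e\rangle\le t\rho.$$

*Then $\|z\|\le5\sqrt n\,\rho$.*

**Proof.** Choose $e$ with $\langle e,z\rangle\ge\|z\|/\sqrt n$. Then $t\|z\|/(2\sqrt n)\le\langle a_e,z\rangle\le\frac52t\rho$. □

Let $M$ be as in Proposition 3. Given $r>0$, put $t=m^5\zeta r$. We say that $d$ is *$r$-regular at $u$* if the vectors

$$\eta_e=\Phi(u+d+te)-\Phi(u)-M(d+te),\qquad e\in\mathcal E,$$

all have norm at most $\zeta r$.

**Lemma 2.** *Let $d$ be $r$-regular at $u$.*

(i) *If $\langle te,\hat y-\Phi(u+d+te)\rangle\le t^2$ for all $e\in\mathcal E$, then $\|\hat y-\Phi(u)-Md\|\le m^6\zeta r$.*

(ii) *If $\|M^{-1}\|\le2m^4$, then $\|G(\Phi(u)+Md)-u-d\|\le m^{10}\zeta r$.*

**Proof.** For (i), apply Lemma 1 with $z=\hat y-\Phi(u)-Md$, $a_e=te$, $b_e=tMe+\eta_e$ and $\rho=2\sqrt n\,t$.

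For (ii), let $z'=G(\Phi(u)+Md)-u-d$. Monotonicity gives $\langle z'-te,\,tMe+\eta_e\rangle\le0$. Apply Lemma 1 with $z=M^Tz'$, $a_e=te+M^{-1}\eta_e$, $b_e=tM^Te$ and $\rho=\sqrt n\,t$. It yields $\|z'\|\le2m^4\cdot5nt\le m^{10}\zeta r$. □

By (3.1), part (i) applies to the output of $\mathrm{EV}(u+d,\eta)$ whenever $\eta\le t^2$. It also applies to $\hat y=\Phi(u+d)$.

Let primes denote the quantities of the next iteration. We call an iteration *good* if $\theta'=\theta$ and the following conditions hold, and *bad* otherwise.

(a) If $U\ne I$, then $\omega'\beta'\le(1+\frac1{2n})\theta^2\omega\beta$.

(b) If $U=I$, then $\omega'\beta'\le(1+m^{-8})\theta^2\omega\beta$, and Step 6 multiplies $\operatorname{vol}Y$ by at most $(m^{17}\theta)^n$.

**Proposition 4.** *Let $\Delta_*=\delta^2m^{-110}$. Given $\mathcal F_k$, iteration $k$ is bad with probability at most $m^{-8}+\Delta_k/\Delta_*$.*

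**Proof.** We may assume $\Delta_k\le\Delta_*$, that is, $\Delta_k^{1/2}\le\zeta m^{-30}$. We use the normalized coordinates of iteration $k$, in which $\omega=1$. Suppose

$$\gamma\theta\le r\le\gamma,\qquad\|d\|\le mr/2,\qquad\|d\|_\infty\le2\gamma.$$

By (3.3) and Markov's inequality, a uniform point $u$ of $D$ satisfies

$$\mathbb P\bigl(u\in(1-6\gamma)D,\ d\text{ is not }r\text{-regular at }u\bigr)\le m^{-15}. \tag{3.4}$$

The point $u$ of Step 3 is uniform on $D$. Given the outcome of Step 3, so are $v$ and the point $u'$ of the next iteration. We require that $l=0$, that these three points lie in $(1-6\gamma)D$, and that:

- $0$ and all $\gamma e_i$ are $\gamma$-regular at $u$;
- $0$ and all $\theta\gamma Ue_i$ are $\theta\gamma$-regular at $u'$;
- $0$ is $\gamma$-regular at $v$, and all $\varrho e$ are $\theta$-regular at $v$.

Lemma 2(i) then gives

$$\|B-M\|\le m^7\zeta\le m^{-18},\qquad\|M\|\le2\beta,\qquad\beta\le2\sqrt n. \tag{3.5}$$

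*The Newton steps.* Suppose $U=I$. The least singular value of $B$ is at least $m^{-4}$, so $\|M^{-1}\|\le2m^4$. We claim that, outside an event of small probability,

$$\|x_j-\Phi(v)\|\le m^{-14}r_j,\qquad j=0,\dots,J. \tag{3.6}$$

For $j=0$ this follows from Lemma 2(i). Assume (3.6) for some $j<J$, and write $y_j=\Phi(v)+Md_j$. Then

$$d_j-\xi_j=M^{-1}\bigl(x_j-\Phi(v)+(B-M)\xi_j\bigr).$$

Given the past, this is an affine function of $\xi_j$ with norm at most $r_j/(4n)$ on $[-r_j,r_j]^n$. Its linear part therefore has norm at most $1/(4n)$. It follows that the conditional density of $d_j$ is at most twice the uniform density on the fixed cube $(1+\frac1{4n})[-r_j,r_j]^n$. By (3.4), requiring $d_j$ to be $r_j$-regular at $v$ excludes probability at most $2m^{-15}$.

If it is regular, Lemma 2(ii) gives $G(y_j)=v+d_j+z_j$ with $\|z_j\|\le m^{10}\zeta r_j$. Hence

$$\|x_{j+1}-\Phi(v)\|=\|(M-B)d_j-Bz_j\|\le m^{11}\zeta r_j=m^{-14}r_{j+1},$$

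which proves the claim.

Now write $y_e=\Phi(v)+Md_e$. Since $\|\xi_e\|\le m^{10}r_J$, we again have $\|d_e-\xi_e\|\le r_J/(4n)$. The same argument allows us to require that each $d_e$ is $\theta$-regular at $v$.

We have imposed at most $2m^4$ regularity conditions. By (2.2) and (3.4), the total excluded probability is at most $m^{-9}+18n\gamma+4m^{-11}\le m^{-8}$. We show that the iteration is good when all the requirements hold.

*The new set $Y'$.* In both cases, Step 5 produces for each $e\in\mathcal E$ a pair $(p_e,y_e)$ such that

$$\|p_e-v-\varrho e\|\le\theta,\qquad\|y_e-\Phi(v)\|\le3\beta\varrho,\qquad\langle p_e-p,\,y-y_e\rangle\le\theta^3$$

for all admissible $(p,y)$. If $U\ne I$, take $p_e=v+\varrho e$, let $y_e$ be the output of EV, and use (3.1) and Lemma 2(i). If $U=I$, take $p_e=G(y_e)$ and use Lemma 2(ii).

For $p\in2D'$ we have $\|p-v\|\le6\sqrt n\,\theta=\varrho/(4\sqrt n)$. Lemma 1, with $t=\varrho$ and $a_e=p_e-p$, shows that every point of $Y'$ is within $15\sqrt n\,\beta\varrho$ of $\Phi(v)$. Thus

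$$\operatorname{diam}Y'\le\tfrac12m^2\beta\theta,\qquad\omega'\le m^2\beta\theta^2. \tag{3.7}$$

Suppose $U=I$. Before Step 6, the set $Y$ contains the simplex with vertices $\Phi(u)$ and $\Phi(u+\gamma e_i)$. By Lemma 2(i), its volume is at least $(\gamma m^{-4}/2)^n/n!\ge m^{-14n}$. Since $\operatorname{vol}Y'\le(m^3\theta)^n$, the volume condition in (b) holds.

*The new matrix $B'$.* In the present coordinates, the next Step 3 works at the points $u'$ and $u'+\theta\gamma Ue_i$, with tolerance $\omega'\zeta^2\gamma^2\le(m^5\zeta\theta\gamma)^2$. The test points of Lemma 2(i) with $r=\theta\gamma$ lie in $2D'$, so that lemma gives

$$\|\omega'B'-\theta^2UMU\|\le\theta^2m^7\zeta.$$

Combined with (3.7), this yields

$$\omega'\beta'\le\theta^2\max\{\|UMU\|+m^{-18},\ \beta\}. \tag{3.8}$$

If $U=I$, then (b) follows from (3.5) and $\beta\ge m^{-2}$.

If $U\ne I$, then $\|M\bar e\|\le2\beta m^{-2}$. The symmetric part $M_s$ of $M$ is positive semidefinite, so

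$$\|M_s\bar e\|^2\le\|M\|\langle\bar e,M\bar e\rangle\le4\beta^2m^{-2}.$$

Hence $\|M^T\bar e\|\le5\beta/m$ and $\|UMU\|\le\|M\|+6\beta/m$. Now (a) follows from (3.5) and (3.8). □

We can now bound the number of subproblems.

**Theorem 1.** *Suppose that* (A), *or more generally* (B), *holds. For every $\ell\ge1$, algorithm* LPPA *stops with probability one and returns a point within $\varepsilon$ of $\Phi(p^*)$. With an absolute constant $C_1$, its expected number of evaluations of $G$ is at most*

$$\Bigl(1+\frac1\ell\Bigr)\frac{L_\varepsilon}{\ell}+(2n\ell)^{C_1}e^{2\ell}L_\sigma. \tag{3.9}$$

*In particular,* (1.1) *and the upper bound in* (1.2) *hold.*

**Proof.** Let $\bar k$ be the number of iterations, truncated at an arbitrary constant. Our bounds will not depend on the truncation, which is then removed by monotone convergence. Among these iterations, let $k_1$ count the good ones with $U\ne I$, and let $k_2$ count the bad ones. Let $W$ be the sum of $\log(1/\theta')$ over the bad ones. Since $\{k<\bar k\}\in\mathcal F_k$, Propositions 2 and 4 and (2.2) give

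$$\mathbb Ek_2\le Z,\qquad\mathbb EW\le2J\ell Z,\qquad\text{where }Z=m^{-8}\mathbb E\bar k+4nL_\sigma/\Delta_*. \tag{3.10}$$

We return to the original coordinates. In every iteration, $m^{-2}\le\beta\le\sqrt n/\gamma\le m^{10}$ and $\omega'\le2\theta'\omega$. Hence, even in a bad iteration,

$$\omega'\beta'\le m^{13}\theta'\omega\beta. \tag{3.11}$$

*The number of iterations.* Put $\Xi=\log(\omega\beta\|V^{-1}\|)$. Initially $\Xi\le\log(m^{11}R)$, and $\operatorname{diam}Y\le m^2e^{\Xi}$ at each Step 2. Since $\|U^{-1}\|\le1$, a good iteration lowers $\Xi$ by at least $J\ell-1$. By (3.11), a bad one raises it by at most $13\log m$. The stopping test fails at the start of the last iteration, so

$$\bar k\le\frac{L_\varepsilon}{J\ell-1}+2+2k_2.$$

With (3.10), this gives

$$\mathbb E\bar k\le(1+Cm^{-4})\frac{L_\varepsilon}{J\ell}+\frac{CnL_\sigma}{\Delta_*}. \tag{3.12}$$

*The number of stretches.* Put $\Psi=\log(\omega\beta)-\frac2n\log|\det V|$. Initially $\Psi\le L_\sigma+11\log m$. By (2.1), $\omega^n\ge|\det V|\operatorname{vol}Y\ge|\det V|^2$, so $\Psi\ge-2\log m$ always.

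A good iteration with $U=I$ raises $\Psi$ by at most $m^{-8}$. A good iteration with $U\ne I$ has $\det U=2$, and lowers $\Psi$ by at least $1/(2n)$. A bad iteration raises it by at most $2\log(1/\theta')$. Therefore

$$k_1\le2n\bigl(L_\sigma+13\log m+m^{-8}\bar k+2W\bigr),\qquad\mathbb Ek_1\le CnJ\ell Z. \tag{3.13}$$

*The number of evaluations.* Put $\Gamma=\log(\operatorname{vol}Y/|\det V|)$. It is nonnegative by (2.1), and initially at most $CnL_\sigma$. It increases only in Step 6. The increase is at most $17n\log m$ in a good iteration with $U=I$, and at most $n\log(1/\theta')$ in any iteration. The logarithmic volume ratios in Proposition 1 are decreases of $\Gamma$, so their sum is at most the initial value plus these increases.

Apart from those volume terms, an iteration with $U=I$ uses at most $J+Cm^3$ evaluations, and an iteration with $U\ne I$ uses at most $Cn^2J\ell$. The total is thus at most

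$$CnL_\sigma+(J+Cm^3)\bar k+Cn^2(J\ell k_1+W).$$

We have $n^3J^2\ell^2\le m^{11}$. By (3.10), (3.12) and (3.13), the expectation of the total is at most

$$(J+Cm^3)\mathbb E\bar k+Cm^{11}Z\le\Bigl(1+\frac Cm\Bigr)\frac{L_\varepsilon}\ell+Cm^{122}\delta^{-2}L_\sigma.$$

For large $C_0$ this gives (3.9).

The choice $\ell=1$ yields (1.1). For (1.2), take $2\ell=K-(C_1+4)\log(2nK)$. If $\ell\ge3$, the second term of (3.9) is at most $L_\varepsilon/\ell^2$, and the sum is at most $L_\varepsilon/(\ell-2)$. This proves the upper bound in (1.2) with $C=C_1+14$, since positivity of the denominator then implies $\ell\ge3$. □

**Remark.** The unperturbed data need not be known. Suppose only $T-p^*$ is accessible, and let $0<\eta<1$. Draw $u$ uniformly from $(-\sigma',\sigma')^n$, where $\sigma'=\eta\sigma/n$, and apply the algorithm to the mapping $T-p^*+u$ with right-hand side $u$. With probability at least $1-\eta$ we have $\|p^*-u-p^0\|_\infty\le\sigma-\sigma'$. Given any such value of $p^*-u$, the vector $u$ is still uniform. On this event, Theorem 1 therefore holds with $L_\sigma$ increased by $\log(n/\eta)$.

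## 4. A Lower Bound

We now show that both the dependence on the noise and the factor 2 in (1.2) are optimal. The examples are random distribution functions of the type introduced by Kraft [13]. Their slopes start at about $e^{L_\sigma}$, and they spend the available range of slopes evenly over the scales.

**Theorem 2.** *For every $n\ge1$ and $2\le L_\sigma\le L_\varepsilon$,*

$$\mathcal C_n\ge\frac{2L_\varepsilon}{K+3\log K+C}-C.$$

**Proof.** It suffices to treat $n=1$, since further variables can be fixed at zero. Take $c=1$, $D_0=(0,2\sigma)$ and $p^*=2\sigma t$, with $t$ uniform on $(0,1)$. Put

$$\kappa=\frac1{1000K},\qquad\alpha=\Bigl(\frac{\kappa L_\sigma}{L_\varepsilon}\Bigr)^{1/2},\qquad H=\Bigl\lfloor\log_2\frac{\kappa\alpha e^{L_\varepsilon-L_\sigma/4}}{16}\Bigr\rfloor.$$

Then $H\log2\ge L_\varepsilon-L_\sigma/4-CK$ and $H\le2L_\varepsilon$. We may assume $H\ge1$, as the assertion is otherwise trivial.

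*The random problem.* Start with the function $f=1$ on $(0,1)$, and process the dyadic intervals $I$ of levels $0,\dots,H-1$ in order. Attach to them independent variables $\xi_I$, uniform on $[-1,1]$. If the current value of $f$ on $I$ is at least $e^{-L_\sigma/4}$, multiply it by $1+\alpha\xi_I$ on the left half and by $1-\alpha\xi_I$ on the right half. Otherwise leave it unchanged. The final function satisfies $f\ge e^{-L_\sigma/2}$.

Define $\Phi(2\sigma s)=R\int_0^sf$ for $s\in[0,1]$, and extend $\Phi$ with slope 2. All its slopes exceed one. Hence $T=(\Phi-I)^{-1}$ is a continuous increasing function, and it satisfies (A).

Let $I_j$ be the open dyadic interval of level $j$ containing $t$, and write $\xi_j=\xi_{I_j}$. Let $\Omega$ be the event that no multiplication is omitted along $I_0,\dots,I_{H-1}$. The logarithm of each factor has mean of absolute value at most $\alpha^2$ and variance at most $\alpha^2$. Since $\alpha^2H\le2\kappa L_\sigma\le L_\sigma/8$, Kolmogorov's inequality gives $\mathbb P(\Omega)\ge1-64\kappa$.

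Fix a method. Let $\mathcal G_j$ be generated by $t$, the random numbers of the method, all $\xi_I$ with $t\notin I$, and $\xi_0,\dots,\xi_{j-1}$. It determines $\Phi$ outside $2\sigma I_j$.

Let $\Theta_j$ be the fraction of $\int_{I_j}f$ that lies to the left of $t$, computed as if no multiplication along the path were omitted. It is the true fraction on $\Omega$. According as $I_{j+1}$ is the left or right half of $I_j$, we have

$$\Theta_j=\tfrac12(1+\alpha\xi_j)\Theta_{j+1}\qquad\text{or}\qquad1-\Theta_j=\tfrac12(1-\alpha\xi_j)(1-\Theta_{j+1}).$$

Call a level $j\le H-3$ *central* if the binary digits of $t$ in places $j+2$ and $j+3$ differ. In that case $\Theta_{j+1}\in[\frac18,\frac78]$. Since $\Theta_{j+1}$ does not depend on $\xi_j$,

$$\text{given }\mathcal G_j,\ \Theta_j\text{ has density at most }8/\alpha\text{ when }j\text{ is central}. \tag{4.1}$$

*The progress of one subproblem.* A subproblem with argument $y$ and parameter $c'\le1$ amounts to finding the root $p=2\sigma t'$ of

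$$\Phi(p)-(1-c')p=y.$$

We keep a counter, which starts at the first central level. Suppose it stands at $j<H$ when this subproblem is solved. It first *advances* to the least $j'>j$ with $t'\notin I_{j'}$, and then *skips* to the first central level not below $j'$. If a required level does not exist below $H$, the counter is set to $H$ and stays there. Its successive values are stopping times for $(\mathcal G_j)$. While it stands at $j<H$, all answers so far are determined by $\mathcal G_j$.

If $j'-j>s$, then $t'\in I_{j+s}$ for $s\ge1$. The slopes of $\Phi$ exceed one, so in that case

$$|y+(1-c')p^*-\Phi(p^*)|\le|\Phi(2\sigma t')-\Phi(p^*)|\le\Bigl(\frac{1+\alpha}2\Bigr)^sR\int_{I_j}f.$$

By (4.1), it follows that

$$\mathbb E[(j'-j)1_\Omega\mid\mathcal G_j]\le\sum_{s\ge0}\min\Bigl\{1,\frac{16}\alpha\Bigl(\frac{1+\alpha}2\Bigr)^s\Bigr\}\le\log_2\frac1\alpha+C. \tag{4.2}$$

Now put $s=\lceil\log_2(1/\kappa)\rceil$. In each skip, every level $j$ except the last $s+2$ is such that the digits of $t$ in places $j+2,\dots,j+s+2$ are all equal. The expected number of such levels below $H$ is at most $\kappa H$. If the method solves $N$ subproblems, the expected total length of the skips is therefore at most

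$$(\mathbb EN+1)(s+2)+\kappa H. \tag{4.3}$$

*Conclusion.* Suppose the method stops with the counter at $j<H$. Its output is then determined by $\mathcal G_j$. On $\Omega$ we have

$$R\int_{I_j}f\ge Re^{-L_\sigma/4}2^{-H}\ge\frac{16\varepsilon}{\kappa\alpha}.$$

By (4.1), the conditional probability that $\Omega$ holds and the output is accurate is at most $\kappa$. The method is accurate with probability one. Hence, with probability at least $1-65\kappa$, the event $\Omega$ holds and the counter reaches $H$. Adding (4.2) over the subproblems and using (4.3), we obtain

$$(1-66\kappa)H\le(\mathbb EN+1)\Bigl(\log_2\frac1{\alpha\kappa}+C\Bigr).$$

Here $\log(1/(\alpha\kappa))\le\frac12K+\frac32\log K+C$ and $L_\sigma/L_\varepsilon\le1/K$. This gives the asserted bound for $\mathbb EN$, averaged over $T$, and hence for some fixed $T$. □

## 5. An Application to Traffic Assignment Problems

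When the constraints are affine, an evaluation of $G$ can be replaced by a single parallel sweep. Let

$$T(x,\pi)=(F(x)+N_S(x)+A^T\pi,\ b-Ax),$$

where $F$ and $S$ are separable over blocks. Take $c=1/(2\|A\|)$. Following the proximal interpretation of the primal-dual method in [3, 8], put

$$P=\begin{bmatrix}I&-cA^T\\-cA&I\end{bmatrix},\qquad\text{so that}\qquad\tfrac12I\preceq P\preceq\tfrac32I.$$

The mapping

$$(P+cT)(x,\pi)=\bigl(x+cF(x)+N_S(x),\ \pi-2cAx+cb\bigr)$$

is inverted by solving one proximal problem for each block and then updating $\pi$ explicitly. We call this a *round*. It is the same work as one sweep of procedure SSP in [11].

Put $\tilde T=\frac23cT$ and $\Phi=\tilde T^{-1}+\frac32P^{-1}$. Then $\Phi-I$ is monotone, and

$$G(y)=\Phi^{-1}(y)=\tfrac23P\bigl(y-(P+cT)^{-1}Py\bigr)$$

costs one round. Under (A), condition (B) holds with $\sigma$ and $R$ replaced by $\frac23c\sigma$ and $\sqrt n\,R$. The resulting changes of order $\log(2n)$ in $L_\varepsilon$ and $L_\sigma$ are absorbed by increasing $C_1$.

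In the traffic assignment problem of [11], the flow $x_q$ of commodity $q$ belongs to a flow polyhedron $S_q$, for $q=1,\dots,Q$. The travel cost depends on the total flow $x_0=\sum_qx_q$, and $\|A\|=\sqrt{Q+1}$. A round consists of one strongly monotone equation for $x_0$ and $Q$ independent quadratic minimum cost flow problems. The perturbation $p^*$ consists of small tolls on the arcs, common and commodity-specific, and a small background flow on each arc. If the sets $S_q$ are nonempty and bounded, every perturbed problem is solvable, and its flows and multipliers are bounded uniformly on $2D_0$. Thus (A) holds for some $R$.

**Corollary 1.** *Consider a network with arc set $\mathcal A$, nonempty bounded flow polyhedra $S_1,\dots,S_Q$, and a continuous monotone travel cost on $\mathbb R^{|\mathcal A|}$. Let $R$ be as in* (A). *Put $n=(Q+2)|\mathcal A|$ and $L_\sigma=\log(2R\sqrt{Q+1}/\sigma)$, and suppose $2\le L_\sigma\le L_\varepsilon$. Then the equilibrium of the perturbed problem can be located within distance $\varepsilon$ in an expected number of rounds that satisfies the upper bounds in* (1.1) *and* (1.2).

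When $F$ is strongly monotone with modulus $\mu$, it is enough to perturb $b$. Let $x(\pi)$ solve $0\in F(x)+N_S(x)+A^T\pi$, which can again be done block by block, and put $G(\pi)=-\mu\|A\|^{-2}Ax(\pi)$. Strong monotonicity gives

$$\langle G(\pi)-G(\pi'),\pi-\pi'\rangle\ge\|G(\pi)-G(\pi')\|^2,$$

so $G^{-1}-I$ is monotone. Suppose that, for all $b$ in the doubled cube, multipliers exist and all have norm at most $R$. Then Theorem 1 applies to the computation of the multiplier, with $n$ equal to the number of coupling constraints and $L_\sigma=\log(R\|A\|^2/(\mu\sigma))$. The number and sizes of the blocks, and the modulus $\mu$, enter only through the logarithms $L_\sigma$ and $L_\varepsilon$.

## 6. Conclusion

We have determined the number of exact proximal subproblems with bounded parameter that are needed for a uniformly perturbed monotone inclusion satisfying (A). In fixed dimension it has order $L_\varepsilon/(1+\log(L_\varepsilon/L_\sigma))$, with leading constant 2 as $L_\varepsilon/L_\sigma\to\infty$. In general dimension, the additional cost is a polynomial in $n$ times $L_\sigma$.

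The result concerns the number of subproblems or rounds. We have not bounded the arithmetic needed to maintain the set $Y$, and the exponent of $n$ given by our proof is far too large for practical use. Our lower bound is one-dimensional, so it leaves open whether $O(L_\varepsilon+nL_\sigma)$ subproblems suffice.
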